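\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assK}{Assumption K}
\newtheorem*{assD}{Assumption D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\theta}{\vartheta}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

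\title{Velocity estimation in stochastic convection-diffusion equations without derivative measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the velocity field of a linear SPDE can be estimated from $N$ local averages of resolution $\delta$ when the averages of the gradient and the Laplacian are not recorded. For radial point spread functions with zero mean and nonzero second moment, the role of the sample size is taken by the Riesz energy $n=\sum_{k\ne l}(\delta/|x_k-x_l|)^{2d}$ of the sensor locations. We prove upper and lower bounds for arbitrary separated designs in every dimension. For regular designs they match and give the pointwise minimax rate $n^{-\beta/(2\beta+d)}$, $\beta\in(1,2]$. The order of $n$ is $N^3\delta^{2d}$ on a grid, $N^2\delta^d$ for random locations, and $N$ for small clusters. In particular, a grid permits consistent estimation if and only if $N\gg\delta^{-2d/3}$.
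\end{abstract}

\noindent{\small\textit{2020 MSC:} Primary 60H15; secondary 62G05, 62C20, 62K05\\
\textit{key words:} Stochastic convection-diffusion equation, local measurements, cross-correlation, Riesz energy, minimax rate, sensor placement.}

\section{Introduction}
A sensor that looks the same in all directions cannot tell which way a uniform flow is passing. Two sensors can, because fluctuations reach one of them earlier than the other. This paper quantifies the information obtained in this way and shows how it depends on the positions of the sensors.

Let $\Lambda\subset\R^d$ be a bounded domain with $C^2$-boundary, and let $W$ be a cylindrical Brownian motion on $L^2(\Lambda)$. We consider the stationary solution of
\begin{equation}\label{eq:spde}
\dd X(t)=AX(t)\dd t+\dd W(t),\qquad A=\Delta+\theta\cdot\nabla+c,
\end{equation}
under Dirichlet boundary conditions. The velocity field $\theta$ is to be estimated, and the reaction coefficient $c$ is an unknown nuisance function. The diffusivity is known and has been scaled to one. Given a point spread function $K$ and locations $x_1,\dots,x_N$, put $K_{\delta,x}=\delta^{-d/2}K((\cdot-x)/\delta)$. The data are
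\begin{equation}\label{eq:data}
X_\delta=(X_{\delta,k}(t))_{k\le N,\,0\le t\le T},\qquad X_{\delta,k}(t)=\ip{X(t)}{K_{\delta,x_k}}.
\end{equation}

Coefficients of parabolic SPDEs have been estimated from Fourier modes \cite{HR}, from discrete samples \cite{HT} and from noisy observations of the whole field \cite{PR}. Local measurements go back to Altmeyer and Rei\ss{} \cite{AR}. Altmeyer, Tiepner and Wahl \cite{ATW} estimated a constant velocity from $N$ of them at rate $N^{-1/2}$. The work closest to ours is that of Strauch and Tiepner \cite{ST}, who obtained the rate $N^{-\beta/(2\beta+d)}$ for a $\beta$-H\"older velocity field, $\beta\in(1,2]$, and kernels $K=-\Delta\bar K$.

The estimators of \cite{ATW,ST} need more than \eqref{eq:data}. They also use $\ip{X}{\nabla K_{\delta,x_k}}$ and $\ip{X}{\Delta K_{\delta,x_k}}$, which have to be recorded by further instruments or approximated from overlapping measurements around each $x_k$. Both papers prove the same lower bound with and without these derivative measurements, see \cite[Theorems 4.1 and 4.2]{ST}. This raises the question whether the bound can be attained from $X_\delta$ alone. To our knowledge, it has not been addressed.

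We show that in general it cannot, and we identify the correct rate. For radial $\bar K$ with $\int\bar K\neq0$, a pair of sensors at distance $r$ is worth $(\delta/r)^{2d}$ observations. The minimax rate is $n^{-\beta/(2\beta+d)}$, where, for regular designs,
\begin{equation}\label{eq:energy}
n\asymp\cE:=\sum_{k\ne l}\Big(\frac{\delta}{|x_k-x_l|}\Big)^{2d}.
\end{equation}
Up to scaling, $\cE$ is the Riesz energy with exponent $2d$, which is commonly minimised in order to spread points evenly \cite{BHS}. Evenly spread sensors are therefore the least informative among regular designs:
\begin{center}
\begin{tabular}{lll}
\toprule
design & order of $n$ & consistency if and only if\\
\midrule
grid & $N^3\delta^{2d}$ & $N\gg\delta^{-2d/3}$\\
independent uniform locations & $N^2\delta^d$ & $N\gg\delta^{-d/2}$\\
clusters of $d+1$ sensors, diameter $\asymp\delta$ & $N$ & $N\gg1$\\
\bottomrule
\end{tabular}
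\end{center}
For sparse grids and random designs, this improves the lower bound of \cite{ST} by a power of $N\delta^d$. For clusters, it attains the rate of \cite{ST} from $X_\delta$ alone, with disjoint supports. We also show that the loss on grids is tied to $\int K=0$: it does not occur for nonnegative kernels in dimension $d\le3$.

Our estimator compares forward and backward cross-covariances. This idea is standard in two-beam fluorescence correlation spectroscopy \cite{BDSE,DS}. That close pairs of sites help to estimate covariance parameters is known in geostatistics \cite{ZS,DL}, and algorithms for placing sensors in a noisy version of \eqref{eq:spde} are studied in \cite{SK}. Our contribution is the minimax theory. The main difficulty in the lower bound is that a single sensor does see some features of a nonconstant flow. We remove this information by testing a vortex against its mirror image.

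Section \ref{sec:est} constructs the estimator. Section \ref{sec:upper} contains the upper bounds and the examples, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:proofs} the proofs.

\paragraph{Notation}
The horizon $T$ is fixed, and limits refer to $\delta\to0$. Constants in $\lesssim$ and $\asymp$ may depend on $d,\Lambda,T,K$ and on the objects $\cJ,\beta,M$ introduced below. They do not depend on $\delta,N,h$, the coefficients or the locations, except through constants in a stated design condition. We write $\ip uv=\int\bar uv$, and $\norm\cdot$ for the $L^2$-norm and for operator norms. The standard basis of $\R^d$ is $\mathbf e_1,\dots,\mathbf e_d$, and $B(x,h)$ is an open ball. The heat semigroup on $\R^d$ is $\e^{t\Delta}$, with kernel $q_t(y)=(4\pi t)^{-d/2}\e^{-|y|^2/(4t)}$.

\section{Pointwise estimation from pairs of sensors}\label{sec:est}
Fix $\beta\in(1,2]$ and $M\ge1$. Let $\Theta$ be the set of pairs $(\theta,c)$ with
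\[
\norm\theta_{C^{1,\beta-1}(\bar\Lambda)}\le M,\qquad\norm c_{C^{0,\beta-1}(\bar\Lambda)}\le M,\qquad c-\tfrac12\nabla\cdot\theta\le0.
\]
The last condition gives $\operatorname{Re}\ip u{-Au}\ge\norm{\nabla u}^2$ on $H^2(\Lambda)\cap H^1_0(\Lambda)$. By the Poincar\'e inequality, the semigroup $S$ generated by $A$ decays exponentially, uniformly over $\Theta$. The stationary solution is the Gaussian process $\ip{X(t)}z=\int_{-\infty}^t\ip{S^*(t-s)z}{\dd W(s)}$, $z\in L^2(\Lambda)$.

Suppose that $K=-\Delta\bar K$ with radial $\bar K$, and set
\[
\phi_k=\bar K_{\delta,x_k},\qquad Y_k=\delta^{-2}X_{\delta,k}=\ip X{-\Delta\phi_k},\qquad C_{kl}(t)=\E[Y_k(t)Y_l(0)].
\]
A pair $k\ne l$ has length, direction, midpoint and weight
\[
r_{kl}=|x_k-x_l|,\qquad e_{kl}=\frac{x_k-x_l}{r_{kl}},\qquad m_{kl}=\frac{x_k+x_l}2,\qquad\pi_{kl}=\Big(\frac\delta{r_{kl}}\Big)^{2d}.
\]
If $\theta=0$, the process is reversible and $C_{kl}=C_{lk}$. Linearising in $\theta$ suggests, for lags $t\asymp r_{kl}^2$,
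\[
C_{kl}(t)-C_{lk}(t)\approx\gamma_{kl}(t)\,e_{kl}\cdot\theta(m_{kl}),\qquad
\gamma_{kl}(t):=-t\ip{\phi_k}{e_{kl}\cdot\nabla\Delta\e^{t\Delta}\phi_l}.
\]
The function $\gamma_{kl}$ is known. With $\hat C_{kl}(t)=\frac2T\int_0^{T/2}Y_k(s+t)Y_l(s)\dd s$ and $r=r_{kl}$, we therefore estimate $e_{kl}\cdot\theta(m_{kl})$ by
\begin{equation}\label{eq:Z}
Z_{kl}=\int\psi_{kl}(t)\big(\hat C_{kl}(t)-\hat C_{lk}(t)\big)\dd t,\qquad
\psi_{kl}=\frac{\gamma_{kl}\mathbf 1_{[r^2,2r^2]}}{\int_{r^2}^{2r^2}\gamma_{kl}(t)^2\dd t}.
\end{equation}
The denominator is positive by Lemma \ref{lem:gamma}.

\paragraph{The weighted cross-covariance estimator}
For a point $x$ and a bandwidth $h$, let $\mathcal N$ be the set of pairs $k<l$ with $x_k,x_l\in B(x,h)$. We combine their statistics by local linear regression. Put
\[
U_{kl}=\Big(1,\frac{m_{kl}-x}h\Big)\otimes e_{kl}\in\R^{(d+1)d},\qquad
\cI^x_h=\sum_{\mathcal N}\pi_{kl}U_{kl}U_{kl}^\top.
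\]
If $\cI_h^x$ is invertible, the estimator $\hat\theta(x)$ consists of the first $d$ coordinates of
\begin{equation}\label{eq:est}
\hat\alpha=(\cI^x_h)^{-1}\sum_{\mathcal N}\pi_{kl}U_{kl}Z_{kl}.
\end{equation}

\section{Mean squared error: Upper bound results}\label{sec:upper}
\begin{assK}\leavevmode
\begin{enumerate}
\item[(i)] $K=-\Delta\bar K$, where $\bar K\in C_c^\infty(B(0,1))$ is radial and $\int\bar K\ne0$.
\item[(ii)] The locations lie in a fixed compact set $\cJ\subset\Lambda$, and $r_{kl}\ge4\delta$ for $k\ne l$.
\end{enumerate}
\end{assK}
Condition (i) is the smooth, isotropic and nondegenerate case of \cite[Assumption L(ii)]{ST}. A radial $K\in C_c^\infty(B(0,1))$ satisfies it exactly when $\int K=0\ne\int|y|^2K(y)\dd y$. Condition (ii) keeps the supports apart and implies $N\lesssim\delta^{-d}$. Throughout, $h_0=\frac14\min\{1,\sqrt T,\dist(\cJ,\partial\Lambda)\}$ and $\delta\le h_0$.

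\begin{theorem}\label{thm:upper}
Grant Assumption K. For all $x\in\cJ$ and $h\le h_0$ such that $\cI^x_h$ is invertible,
\[
\sup_{(\theta,c)\in\Theta}\E|\hat\theta(x)-\theta(x)|^2\lesssim\frac{1+h^{2\beta}\tr\cI^x_h}{\lambda_{\min}(\cI^x_h)}.
\]
\end{theorem}

To read off a rate, introduce the localised energy
\[
\cE^x_h=\sum_{k\ne l}\pi_{kl}\Big(1+\frac{|x_k-x|}h\Big)^{-2d},
\]
and note that $\tr\cI^x_h\lesssim\cE^x_h$. We call a sequence of designs \emph{regular} at $x$ if it satisfies the following condition. It says that near $x$ the energy has density of order $n$ and is spread over positions and directions.

\begin{assD}
For some $n=n(\delta)\to\infty$ and $h=n^{-1/(2\beta+d)}$, we have $\cE^x_h\lesssim nh^d\lesssim\lambda_{\min}(\cI^x_h)$.
\end{assD}

\begin{remark}[convergence rate]\label{rem:rate}
Under Assumptions K and D, Theorem \ref{thm:upper} bounds the mean squared error by a multiple of $h^{2\beta}+(nh^d)^{-1}\asymp n^{-2\beta/(2\beta+d)}$.
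\end{remark}

For the rest of this section, let $\cJ$ be a cube and $x$ a fixed interior point. A design is \emph{quasi-uniform} if $r_{kl}\gtrsim N^{-1/d}$ and every point of $\cJ$ is within distance $O(N^{-1/d})$ of a sensor. Grids are the main example.

\begin{lemma}\label{lem:designs}
In each of the following cases, Assumption D holds whenever the stated $n$ tends to infinity. Moreover, $\cE\lesssim n$ whether or not $n$ diverges.
\begin{enumerate}
\item[(a)] The design is quasi-uniform and $4\delta$-separated, and $n=N^3\delta^{2d}$.
\item[(b)] The design consists of clusters $\{y,y+\rho\mathbf e_1,\dots,y+\rho\mathbf e_d\}\subset\cJ$. The points $y$ are quasi-uniform and $4\rho$-separated, $\rho\ge4\delta$, and $n=N(\delta/\rho)^{2d}$.
\item[(c)] One draws $N$ independent uniform points in $\cJ$, where $N\delta^d\to0$, and discards those closer than $4\delta$ to another one. Here $n=N^2\delta^d$. For each $\varepsilon>0$, the assertions hold for small $\delta$ with probability at least $1-\varepsilon$, with constants depending on $\varepsilon$.
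\end{enumerate}
\end{lemma}
In case (c), risks are understood conditionally on the design, which is independent of $X$.

The factor $(N\delta^d)^2$ lost in case (a) will turn out to be unavoidable under Assumption K. For nonnegative kernels in low dimensions, the same method has no such loss.

\begin{theorem}\label{thm:positive}
Let $d\le3$, and let $K\in C_c^\infty(B(0,1))$ be radial, nonnegative and not identically zero. For quasi-uniform, $4\delta$-separated designs with $N\to\infty$, there is an estimator $\tilde\theta(x)$ based on $X_\delta$ such that
\[
\sup_{(\theta,c)\in\Theta}\E|\tilde\theta(x)-\theta(x)|^2\lesssim N^{-2\beta/(2\beta+d)}.
\]
\end{theorem}
We do not prove a lower bound for these kernels.

\section{Lower bounds}\label{sec:lower}
The next theorem requires nothing of the design beyond separation. All infima in this section run over measurable functions of $X_\delta$.

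\begin{theorem}\label{thm:lower}
Grant Assumption K. There are $c_1,\delta_0>0$ such that, for $\delta\le\delta_0$, $x\in\cJ$ and $\delta\le h\le h_0$,
\[
\inf_{\tilde\theta}\sup_{(\theta,c)\in\Theta}\P\Big(|\tilde\theta-\theta(x)|\ge c_1\min\big\{h^\beta,(\cE^x_h)^{-1/2}\big\}\Big)\ge\frac14.
\]
\end{theorem}
The proof uses $\bar K\not\equiv0$ but not $\int\bar K\neq0$, so it also covers the radial kernels in \cite[Assumption O]{ST}. It keeps $c\equiv-1$ fixed, and for $d\ge2$ it uses divergence-free fields. Hence neither knowledge of $c$ nor incompressibility removes the loss.

\begin{corollary}\label{cor:minimax}
Grant Assumption K.
\begin{enumerate}
\item[(i)] Under Assumption D, $\ \inf_{\tilde\theta}\sup_\Theta\E|\tilde\theta-\theta(x)|^2\asymp n^{-2\beta/(2\beta+d)}$.
\item[(ii)] If $\cE$ is bounded along a subsequence, then for no $x\in\cJ$ is there an estimator of $\theta(x)$ that is consistent uniformly over $\Theta$.
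\item[(iii)] Let the designs be arbitrary with $\cE\to\infty$, and let $\varepsilon\in(0,1)$. For small $\delta$ and all $x\in\cJ$ outside a set of Lebesgue measure at most $\varepsilon$,
\[
\inf_{\tilde\theta}\sup_\Theta\E|\tilde\theta-\theta(x)|^2\gtrsim\varepsilon\,\cE^{-2\beta/(2\beta+d)}.
\]
\end{enumerate}
\end{corollary}
Parts (i) and (ii), together with Lemma \ref{lem:designs}, give the table in the introduction.

\begin{remark}[extremal designs]
Let $N\geq2$, and let $r_k$ be the distance from $x_k$ to its nearest neighbour. The balls $B(x_k,r_k/2)$ are disjoint, so $\sum_kr_k^d\lesssim1$. Jensen's inequality, and a comparison of $\sum_l\pi_{kl}$ with an integral, give
\[
N^3\delta^{2d}\lesssim\sum_k(\delta/r_k)^{2d}\le\cE\lesssim\sum_k(\delta/r_k)^d\lesssim N.
\]
Grids and tight clusters attain the two ends of this range. By Corollary \ref{cor:minimax}(iii), the rate $N^{-\beta/(2\beta+d)}$ can hold uniformly on an open subset of $\cJ$ only if a positive fraction of the sensors have a neighbour at distance $O(\delta)$.
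\end{remark}

\section{Technical supplement: Resolvent estimates and proofs}\label{sec:proofs}
Functions and resolvents on $\Lambda$ are extended by zero to $\R^d$, and a bounded function is identified with its multiplication operator. For an operator $H$ on the complex space $L^2(\R^d)$, write $H_{kl}=\ip{\phi_k}{H\phi_l}$. Let $B_k=B(x_k,\delta)$. The indicator $\iota$ of $\{y:\dist(y,\cJ)\ge2h_0\}$ will account for all boundary effects.

\subsection{The rescaled resolvent}
We use an algebra of kernels with off-diagonal decay, based on an inequality of 3G type. This is a standard device in perturbation theory, compare \cite{CZ}. For $\ell>0$ define
\[
\kappa_\ell(u)=\ell^{-1/2}|u|^{1/2-d}(1+|u|/\ell)^{-5}=\ell^{-d}\kappa_1(u/\ell).
\]
We also write $\kappa_\ell(r)$ for the value at $|u|=r$. Note that $\int(1+|u|)^3\kappa_1(u)\dd u<\infty$. Let $\mathcal A_\ell$ be the Banach space of operators $Hu(y)=\tau(y)u(y)+\int H(y,z)u(z)\dd z$ with
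\[
[H]_\ell=\norm\tau_\infty+\operatorname*{ess\,sup}_{y,z}\frac{|H(y,z)|}{\kappa_\ell(y-z)}<\infty.
\]
For a bounded function $w\ge0$, we write $H=\cO(w)$ if $H$ is a sum of boundedly many operators $H_1wH_2$ with $[H_1]_\ell,[H_2]_\ell\lesssim1$. No constant depends on $\ell$.

\begin{lemma}\label{lem:alg}\leavevmode
\begin{enumerate}
\item[(i)] We have $\norm H\lesssim[H]_\ell=[H^*]_\ell$ and $[H_1H_2]_\ell\lesssim[H_1]_\ell[H_2]_\ell$.
\item[(ii)] If $H=\cO(w)$ and $k\ne l$, then $|H_{kl}|\lesssim\delta^d\kappa_\ell(r_{kl})\sup_{B_k\cup B_l}(w+\kappa_\ell*w)$.
\item[(iii)] If $H=\cO(\iota)$, then $|H_{kk}|\lesssim\delta^d\ell^9$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first bound is Young's inequality. The function $\kappa_\ell$ is radially decreasing, and $\kappa_\ell(u/2)\lesssim\kappa_\ell(u)$. Since one of $|y-v|$ and $|v-z|$ is at least $|y-z|/2$,
\[
\kappa_\ell(y-v)\kappa_\ell(v-z)\lesssim\kappa_\ell(y-z)\big(\kappa_\ell(y-v)+\kappa_\ell(v-z)\big).
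\]
The kernel of $H_1wH_2$ is
\[
\tau_1(y)w(y)H_2(y,z)+H_1(y,z)w(z)\tau_2(z)+\int H_1(y,v)w(v)H_2(v,z)\dd v.
\]
Its modulus is thus $\lesssim[H_1]_\ell[H_2]_\ell\,\kappa_\ell(y-z)(\tilde w(y)+\tilde w(z))$, where $\tilde w=w+\kappa_\ell*w$. Taking $w=1$ proves (i). Part (ii) follows because $\norm{\phi_k}_{L^1}\lesssim\delta^{d/2}$ and $|y-z|\ge r_{kl}/2$ on $B_k\times B_l$. In (iii), only the integral term contributes, and there $|y-v|,|v-z|\ge h_0$. Now use $\kappa_\ell(u)\le\ell^{9/2}|u|^{-d-9/2}$.
\end{proof}

By (i), the class $\cO(w)$ is stable under adjoints and under multiplication by bounded elements of $\mathcal A_\ell$. It contains $\cO(w')$ whenever $w'\lesssim w$.

For $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$, and with the Dirichlet Laplacian on $\Lambda$, put
\[
\ell=|\lambda|^{-1/2},\qquad F=\ell^{-2}(\lambda-\Delta)^{-1},\qquad F^\nabla=\ell\nabla F,\qquad L=I-\lambda\ell^2F.
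\]
Thus $L=-\Delta(\lambda-\Delta)^{-1}$ on $L^2(\Lambda)$. Denote by $F_0,F_0^\nabla,L_0$ the same operators for the Laplacian on $\R^d$. Statements about $F^\nabla$ are meant componentwise.

\begin{lemma}\label{lem:res}
We have $[F_0]_\ell+[F^\nabla_0]_\ell\lesssim1$. If $\ell\le1$, then also $[F]_\ell+[F^\nabla]_\ell\lesssim1$, and $F-F_0$, $F^\nabla-F^\nabla_0$ and $L-L_0$ are $\cO(\iota)$.
\end{lemma}
\begin{proof}
We use two known estimates for the Dirichlet heat kernel $p$ of a bounded $C^2$-domain:
\begin{align*}
|p_\zeta(y,z)|&\le C|\zeta|^{-d/2}\e^{-|y-z|^2/(C|\zeta|)},&&|\arg\zeta|\le\pi/3,\\
|\nabla_yp_t(y,z)|&\le Ct^{-(d+1)/2}\e^{-|y-z|^2/(Ct)},&&0<t\le1.
\end{align*}
The first is the extension of $p_t(y,z)\le q_t(y-z)$ to complex times \cite[Theorem 3.4.8]{Da}. The second is \cite[Theorem 2.1]{Zh}, combined with the boundary estimate for $p_t$ recalled in its proof. For $|\arg\zeta|\le\pi/4$, split the time $\zeta$ into $t=\min\{1,|\zeta|/4\}$ and $\zeta-t$. The semigroup property shows that $\nabla_yp_\zeta$ satisfies the first estimate with an extra factor $1+|\zeta|^{-1/2}$ and a larger $C$.

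The kernel of $(\lambda-\Delta)^{-1}$ is $\int\e^{-\lambda\zeta}p_\zeta\dd\zeta$, taken along the ray $\arg\zeta=-\frac12\arg\lambda$. On this ray, $\operatorname{Re}(\lambda\zeta)\ge|\lambda\zeta|/2$. For $\ell\le1$ and $u=(y-z)/\ell$ we obtain
\[
\ell^d\big(|F(y,z)|+|F^\nabla(y,z)|\big)\lesssim\int_0^\infty(1+t^{-1/2})t^{-d/2}\e^{-t/2-|u|^2/(Ct)}\dd t.
\]
Since $(1+t^{-1/2})\e^{-t/4}\lesssim t^{-3/4}$, the right-hand side is at most a multiple of
\[
\e^{-|u|/\sqrt{2C}}\int_0^\infty t^{-d/2-3/4}\e^{-|u|^2/(2Ct)}\dd t\lesssim\kappa_1(u).
\]
The same calculation applies on $\R^d$, where scaling extends it to all $\ell$.

Next, fix $\chi\in C_c^\infty(\Lambda)$ with $\chi=1$ on $\{\iota=0\}$. Applying $\lambda-\Delta$ to $\chi Fu\in H^2(\R^d)$ shows that
\[
\chi F=F_0H,\qquad H=\chi-\ell^2(\Delta\chi)F-2\ell\nabla\chi\cdot F^\nabla=I+\cO(\iota).
\]
Differentiation gives $\chi F^\nabla+\ell(\nabla\chi)F=F_0^\nabla H$. As $|1-\chi|+|\nabla\chi|\lesssim\iota$, the last assertion follows.
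\end{proof}

\subsection{The spectral density of the measurements}
For $\omega\in\R$, let $R=(i\omega-A)^{-1}$ and $V=-\Delta R$. Then $\norm R\lesssim1$, and
\[
\int_0^\infty\e^{i\omega t}S^*(t)(-\Delta\phi_k)\dd t=V^*\phi_k.
\]
It\^o's isometry and Plancherel's theorem yield
\begin{equation}\label{eq:spec}
C_{kl}(t)=\frac1{2\pi}\int\e^{i\omega t}f_{kl}(\omega)\dd\omega,\qquad f_{kl}(\omega)=(VV^*)_{kl}=f_{lk}(-\omega).
\end{equation}

\begin{lemma}\label{lem:V}
There is $\omega_0\ge1$ such that the following holds uniformly over $\Theta$.
\begin{enumerate}
\item[(i)] For $|\omega|\ge\omega_0$ and $\lambda=i\omega$, the operator $P=\ell\theta\cdot F^\nabla+\ell^2cF$ satisfies $[P]_\ell\lesssim\ell$ and $[(I-P)^{-1}]_\ell\lesssim1$. On $L^2(\Lambda)$, we have $R=\ell^2F(I-P)^{-1}$ and $V=L(I-P)^{-1}$.
\item[(ii)] For $|\omega|\le\omega_0$, we have $[R]_1+[V]_1\lesssim1$.
\item[(iii)] As Hermitian matrices, $(1+\delta^2|1+i\omega|)^{-2}I_N\lesssim f(\omega)\lesssim I_N$ for all $\omega$.
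\end{enumerate}
\end{lemma}
All these operators leave $L^2(\Lambda)$ and its orthogonal complement invariant. The formulas in (i) may therefore be inserted into \eqref{eq:spec}.
\begin{proof}
(i). We have $(\lambda-A)(\lambda-\Delta)^{-1}=I-P$. By Lemmas \ref{lem:alg} and \ref{lem:res}, the Neumann series converges in $\mathcal A_\ell$ once $\ell$ is small.

(ii). The same argument with $\lambda=\omega_0$ shows that $R_*=(\omega_0-A)^{-1}$ is an integral operator with $[R_*]_1+[\Delta R_*]_1\lesssim1$. With $z=\omega_0-i\omega$, the resolvent identity gives
\[
R=\sum_{j=1}^{2J}z^{j-1}R_*^j+z^{2J}R_*^JRR_*^J.
\]
Since $\kappa_1\in L^1\cap L^q$ for some $q>1$, its $J$-fold convolution lies in $L^2$ for some $J=J(d)$. The last operator is then bounded from $L^1$ to $L^\infty$. Its kernel is bounded and supported in $\Lambda\times\Lambda$, hence dominated by a multiple of $\kappa_1$. Thus $[R]_1\lesssim1$, and $V=-\Delta R_*(I+zR)$ gives the other bound.

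(iii). Let $v\in\mathbb C^N$ and $\phi=\sum v_k\phi_k$. Then $v^*fv=\norm{V^*\phi}^2$. The supports are disjoint and $\norm V\lesssim1$, which gives the upper bound. The lower bound follows from
\[
\delta^{-2}|v|^2\asymp\ip\phi{-\Delta\phi}=\ip{V^*\phi}{(i\omega-A)\phi}\lesssim\norm{V^*\phi}\,(|\omega|+\delta^{-2})|v|.\qedhere
\]
\end{proof}

\subsection{Proof of the upper bound}
In this subsection, all pairs have length at most $2h_0$.

\subsubsection{The variance}
\begin{lemma}\label{lem:gamma}
The function $\psi_{kl}$ is well defined, and $\norm{\psi_{kl}}^2\asymp\pi_{kl}^{-1}$.
\end{lemma}
\begin{proof}
With $r=r_{kl}$, scaling and rotation give $\gamma_{kl}(r^2s)=\delta^dr^{-d-1}\Gamma(\delta/r,s)$, where
\[
\Gamma(\eta,s)=-s\iint\bar K(u)\bar K(v)(\partial_1\Delta q_s)(\mathbf e_1+\eta(u-v))\dd u\dd v.
\]
This function is continuous on $[0,1/4]\times(0,\infty)$ and real analytic in $s$. From
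\begin{equation}\label{eq:dq}
\partial_1\Delta q_s(y)=y_1q_s(y)\Big(\frac{d+2}{4s^2}-\frac{|y|^2}{8s^3}\Big)
\end{equation}
we get $s(4\pi s)^{d/2}\Gamma(\eta,s)\to-\frac{d+2}4(\int\bar K)^2\ne0$ as $s\to\infty$. Hence $\int_1^2\Gamma(\eta,s)^2\dd s>0$ for each $\eta$. By compactness, this integral is $\asymp1$ on $[0,1/4]$. Therefore $\int_{r^2}^{2r^2}\gamma_{kl}^2\asymp(\delta/r)^{2d}$.
\end{proof}

The next bound lets us treat the $Z_{kl}$ as if they were uncorrelated, even when pairs share a sensor.

\begin{proposition}\label{prop:var}
For real numbers $a_{kl}$,
\[
\Var\Big(\sum_{k<l}a_{kl}Z_{kl}\Big)\lesssim\sup_\omega\norm{f(\omega)}^2\sum_{k<l}\frac{a_{kl}^2}{\pi_{kl}}\lesssim\sum_{k<l}\frac{a_{kl}^2}{\pi_{kl}}.
\]
\end{proposition}
\begin{proof}
The sum is a quadratic form $\ip Y{QY}$ on $L^2([0,T];\R^N)$. For $k<l$, the $(k,l)$ block of $Q$ has kernel $\frac2Ta_{kl}\psi_{kl}(t-s)\mathbf 1(s\le T/2)$, and the $(l,k)$ block has the opposite kernel. So $\norm Q_{\mathrm{HS}}^2=\frac4T\sum a_{kl}^2\norm{\psi_{kl}}^2$. If $\Sigma$ is the covariance operator of $Y$, Wick's formula gives $\Var\ip Y{QY}\le2\norm\Sigma^2\norm Q_{\mathrm{HS}}^2$. Finally, $\norm\Sigma\le\sup_\omega\norm{f(\omega)}$, and Lemmas \ref{lem:gamma} and \ref{lem:V}(iii) apply.
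\end{proof}

\subsubsection{The bias}
\begin{proposition}\label{prop:bias}
Uniformly over $\Theta$, $\ |\E Z_{kl}-e_{kl}\cdot\theta(m_{kl})|\lesssim r_{kl}^\beta$.
\end{proposition}
\begin{proof}
Write $r=r_{kl}$, $m=m_{kl}$ and $b=\theta(m)$. For $\omega\ne0$, take $\lambda=i\omega$ and set
\[
P_1=\ell b\cdot F_0^\nabla,\qquad D=L_0(P_1+P_1^*)L_0^*.
\]
\emph{Step 1.} We show that
\begin{equation}\label{eq:key}
|f_{kl}(\omega)-f_{lk}(\omega)-2D_{kl}|\lesssim\delta^d(\ell+r)^{1+\beta}\kappa_\ell(r).
\end{equation}
If $|\omega|\le\omega_0$, then $\ell\gtrsim1$. Lemmas \ref{lem:alg}(ii) and \ref{lem:V}(ii) bound the left-hand side by a multiple of $\delta^d(\kappa_1(r)+\ell\kappa_\ell(r))\lesssim\delta^d\ell\kappa_\ell(r)$, which suffices.

Let $|\omega|\ge\omega_0$. Define
\[
w(y)=\min\{1,\ell+|y-m|\},\qquad\theta^\circ(y)=\mathbf 1(|y-m|\le1)\sum_j(y-m)_j\,\partial_j\theta(m).
\]
On all of $\R^d$ we have $\ell\le w$ and
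\[
\iota\lesssim w^3,\qquad|\theta^\circ|\lesssim w,\qquad|\theta-b-\theta^\circ|\lesssim w^\beta,\qquad|c-c(m)|\lesssim w^{\beta-1}.
\]
Lemma \ref{lem:res} therefore gives
\[
P-P_1=\ell\,\cO(w),\qquad P=P_1+\ell\theta^\circ\cdot F_0^\nabla+\ell^2c(m)F_0+\cO(w^{1+\beta}).
\]
Since $[P]_\ell,[P_1]_\ell\lesssim\ell$, both $P^2-P_1^2$ and $P^3(I-P)^{-1}$ are $\cO(w^3)$. Hence
\[
V=L_0(I+P_1+P_2)+\cO(w^{1+\beta}),\qquad P_2=\ell\theta^\circ\cdot F^\nabla_0+\ell^2c(m)F_0+P_1^2=\ell\,\cO(w).
\]
The products $P_1P_2^*$, $P_2P_1^*$ and $P_2P_2^*$ are $\cO(w^3)$, so that
\[
VV^*=D+H+\cO(w^{1+\beta}),\qquad H=L_0(I+P_2+P_2^*+P_1P_1^*)L_0^*.
\]
The unitary reflection $u\mapsto u(2m-\cdot)$ exchanges $\phi_k$ and $\phi_l$. It commutes with $F_0$ and anticommutes with $F_0^\nabla$ and $\theta^\circ$. Thus $H_{kl}=H_{lk}$ and $D_{kl}=-D_{lk}$. On $B_k\cup B_l$, the moment bound for $\kappa_1$ gives $w^{1+\beta}+\kappa_\ell*w^{1+\beta}\lesssim(\ell+r)^{1+\beta}$. Now \eqref{eq:key} follows from Lemma \ref{lem:alg}(ii).

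\emph{Step 2.} The operator $D$ is the Fourier multiplier with symbol $2\omega(b\cdot\xi)|\xi|^4(\omega^2+|\xi|^4)^{-2}$. Its inverse Fourier transform in $\omega$, at $t>0$, is $\frac t2(ib\cdot\xi)|\xi|^2\e^{-t|\xi|^2}$. Consequently,
\[
\frac1{2\pi}\int\e^{i\omega t}\,2D_{kl}\dd\omega=-t\ip{\phi_k}{b\cdot\nabla\Delta\e^{t\Delta}\phi_l}=\gamma_{kl}(t)\,e_{kl}\cdot b,
\]
where the last equality holds because $\bar K$ is radial. The expression inside the modulus in \eqref{eq:key} is odd in $\omega$, so $\e^{i\omega t}$ may be replaced by $i\sin(\omega t)$ when it is inverted. Use $|\sin(\omega t)|\le|\omega|t$ and substitute $\nu=r^2|\omega|$. For $0<t\le4r^2$, this gives
\[
|C_{kl}(t)-C_{lk}(t)-\gamma_{kl}(t)\,e_{kl}\cdot b|\lesssim\delta^dr^{\beta-d-1}\int_0^\infty\frac{\nu^{-1/4}}{(1+\sqrt\nu)^2}\dd\nu\lesssim\delta^dr^{\beta-d-1}.
\]
It remains to note that $\E\hat C_{kl}=C_{kl}$, $\int\psi_{kl}\gamma_{kl}=1$ and $\norm{\psi_{kl}}_{L^1}\le r\norm{\psi_{kl}}\lesssim r^{d+1}\delta^{-d}$.
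\end{proof}

\subsubsection{Conclusion of the proof}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\alpha=(\theta(x),h\partial_1\theta(x),\dots,h\partial_d\theta(x))$. By Proposition \ref{prop:bias} and Taylor's formula, $|\E Z_{kl}-U_{kl}\cdot\alpha|\lesssim h^\beta$ on $\mathcal N$. For a unit vector $v$, we have $v\cdot\hat\alpha=\sum_{\mathcal N}a_{kl}Z_{kl}$ with $a_{kl}=\pi_{kl}U_{kl}^\top(\cI^x_h)^{-1}v$. These weights satisfy
\[
\sum_{\mathcal N}a_{kl}U_{kl}=v,\qquad\sum_{\mathcal N}\frac{a_{kl}^2}{\pi_{kl}}=v^\top(\cI^x_h)^{-1}v\le\frac1{\lambda_{\min}(\cI^x_h)}.
\]
By Proposition \ref{prop:var}, the variance of $v\cdot\hat\alpha$ is $\lesssim1/\lambda_{\min}(\cI_h^x)$. By the Cauchy--Schwarz inequality, its squared bias is $\lesssim h^{2\beta}\sum_{\mathcal N}\pi_{kl}/\lambda_{\min}(\cI_h^x)$. Since $|U_{kl}|\ge1$, we have $\sum_{\mathcal N}\pi_{kl}\le\tr\cI^x_h$.
\end{proof}

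\subsection{Proof of the lower bound}
We first bound the Kullback--Leibler divergence on a finite time interval in terms of spectral densities. The argument is of a classical kind, compare \cite[Chapter III]{IR}. It takes the place of the RKHS bound of \cite{ATW}.

\begin{lemma}\label{lem:KL}
Let $g>0$ be even and integrable, with $g(\omega)\le(1+|\omega-\omega'|)^2g(\omega')$. Let $\P^\pm$ be the laws on $[0,T]$ of two continuous, centred, stationary Gaussian processes in $\R^N$ with spectral densities $f^\pm\ge gI_N$. Then, with a constant depending only on $T$,
\[
\mathrm{KL}(\P^+,\P^-)\lesssim\sum_{k,l}\int\frac{|f^+_{kl}(\omega)-f^-_{kl}(\omega)|^2}{g(\omega)^2}\dd\omega.
\]
\end{lemma}
\begin{proof}
The divergence is the supremum of those of the finite-dimensional marginals. Fix distinct times $t_j\in[0,T]$. Let $\Sigma^\pm$ be the covariance matrices of the samples, and let $G$ be that of a scalar process with spectral density $g$. Then $\Sigma^\pm\ge I_N\otimes G>0$. Write $\Xi^{kl}$ for the blocks of $\Xi=\Sigma^+-\Sigma^-$. The symmetrised divergence of the samples is
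\[
\tfrac12\tr\big((\Sigma^-)^{-1}\Xi(\Sigma^+)^{-1}\Xi\big)\le\tfrac12\sum_{k,l}\norm{G^{-1/2}\Xi^{kl}G^{-1/2}}_{\mathrm{HS}}^2.
\]
The functions $\varphi_a(\omega)=\sum_j(G^{-1/2})_{aj}\e^{i\omega t_j}$ are orthonormal in $L^2(g\dd\omega/2\pi)$. Choose $\zeta\in C_c^\infty(\R)$ with $\zeta=1$ on $[0,T]$, and let $\hat\zeta(\nu)=\int\e^{-i\nu t}\zeta(t)\dd t$. Multiplying the covariance kernel by $\zeta$ in its first time variable does not change $\Xi$. So the $(a,b)$ entry of $G^{-1/2}\Xi^{kl}G^{-1/2}$ equals
\[
\frac1{(2\pi)^2}\iint\varphi_a(\omega')\overline{\varphi_b(\omega)}\,\hat\zeta(\omega'-\omega)(f^+_{kl}-f^-_{kl})(\omega)\dd\omega\dd\omega'.
\]
By Bessel's inequality, the sum of the squared entries is at most
\[
\frac1{(2\pi)^2}\iint\frac{|\hat\zeta(\omega'-\omega)|^2\,|f^+_{kl}-f^-_{kl}|^2(\omega)}{g(\omega)g(\omega')}\dd\omega\dd\omega'.
\]
Now use the condition on $g$ and $\int(1+|\nu|)^2|\hat\zeta(\nu)|^2\dd\nu<\infty$.
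\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\epsilon=c_1\min\{h^\beta,(\cE^x_h)^{-1/2}\}$, with $c_1\le1$ to be chosen, and $y_0=x-h\mathbf e_1/4$. Take a radial $\Phi\in C_c^\infty(B(0,1/2))$ and define
\[
v(u)=\begin{cases}\Phi(u),&d=1,\\ \Phi(u)\,(-u_2,u_1,0,\dots,0),&d\ge2,\end{cases}
\qquad\theta(y)=\epsilon\,v\Big(\frac{y-y_0}h\Big).
\]
We normalise $\Phi$ by $|v(\mathbf e_1/4)|=1$. Then $|\theta(x)|=\epsilon$, $\operatorname{supp}\theta\subset B(x,h)$ and $\norm\theta_{C^{1,\beta-1}}\lesssim c_1$. For small $c_1$, both pairs $(\pm\theta,-1)$ belong to $\Theta$. Let $\P^\pm$ and $f^\pm$ be the corresponding laws and spectral densities of $Y$.

In this proof, $\lambda=1+i\omega$, so that $\ell\le\min\{1,|\omega|^{-1/2}\}$. By Lemma \ref{lem:V}(iii), Lemma \ref{lem:KL} applies with $g$ a constant multiple of $(1+\delta^2/\ell^2)^{-2}$. Let $P=\ell\theta\cdot F^\nabla$. Since $[P]_\ell\lesssim\epsilon\ell$, the Neumann series converges for all $\omega$ if $c_1$ is small, and
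\[
f^\pm_{kl}=(V^\pm V^{\pm*})_{kl},\qquad V^\pm=L(I\mp P)^{-1}.
\]

\emph{Step 1: Pairs of sensors.} From $V^+-V^-=2L(I-P)^{-1}P(I+P)^{-1}$ we get
\[
V^+V^{+*}-V^-V^{-*}=\ell\,\cO(|\theta|).
\]
Put $s_k=(1+|x_k-x|/h)^{-d}$. Since $\kappa_\ell(u)\le|u|^{-d}$, $\norm{\kappa_\ell}_{L^1}\lesssim1$ and $\delta\le h$, we have $|\theta|+\kappa_\ell*|\theta|\lesssim\epsilon s_k$ on $B_k$. For $k\ne l$ and $r=r_{kl}$, Lemma \ref{lem:alg}(ii) gives
\[
|f^+_{kl}-f^-_{kl}|\lesssim\epsilon(s_k+s_l)\delta^d\ell\kappa_\ell(r).
\]
As $g^{-2}\lesssim(1+r/\ell)^8$, it follows that
\[
\int\frac{|f^+_{kl}-f^-_{kl}|^2}{g^2}\dd\omega\lesssim\epsilon^2(s_k^2+s_l^2)\delta^{2d}r^{1-2d}\int\frac{\ell}{(1+r/\ell)^2}\dd\omega.
\]
The last integrand increases with $\ell$. Replacing $\ell$ by $|\omega|^{-1/2}$ bounds the integral by $4/r$. Summation yields
\begin{equation}\label{eq:off}
\sum_{k\ne l}\int\frac{|f^+_{kl}-f^-_{kl}|^2}{g^2}\dd\omega\lesssim\epsilon^2\cE^x_h\le c_1^2.
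\end{equation}

\emph{Step 2: Removing the boundary.} Let $P_0=\ell\theta\cdot F_0^\nabla$, $V_0^\pm=L_0(I\mp P_0)^{-1}$ and $f^\pm_{0,k}=(V_0^\pm V_0^{\pm*})_{kk}$. By Lemma \ref{lem:res} and the resolvent identity, $V^\pm-V_0^\pm=\cO(\iota)$. Lemma \ref{lem:alg}(iii) and $g^{-2}\lesssim\ell^{-8}$ give
\begin{equation}\label{eq:bdry}
\sum_k\int\frac{|f^\pm_{kk}-f^\pm_{0,k}|^2}{g^2}\dd\omega\lesssim N\delta^{2d}\int\ell^{10}\dd\omega\lesssim\delta^d.
\end{equation}

\emph{Step 3: Single sensors, $d\ge2$.} Given $k$, choose a unit vector in the span of $\mathbf e_1,\mathbf e_2$ that is orthogonal to $x_k-y_0$. Let $\sigma$ be the linear reflection with this normal. Then $\sigma v(\sigma u)=-v(u)$, and the isometry $y\mapsto y_0+\sigma(y-y_0)$ fixes $x_k$. The induced unitary operator fixes $\phi_k$, commutes with $L_0$ and anticommutes with $P_0$. Hence $f^+_{0,k}=f^-_{0,k}$.

\emph{Step 4: Single sensors, $d=1$.} Translate $x_k$ to the origin and put $u=L_0^*\phi_k$. This function is even, $\norm u_{L^1}\lesssim\delta^{1/2}$, and
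\[
\norm u\le\min\{\norm{\phi_k},\ell^2\norm{\phi_k''}\}\lesssim g^{1/2}.
\]
Expanding $(I\mp P_0)^{-1}$ to first order gives
\[
f^+_{0,k}-f^-_{0,k}=4\operatorname{Re}\ip u{P_0u}+\ip u{Hu}.
\]
Here $H$ is a finite sum of products of two integral operators, each with kernel $\lesssim\epsilon\ell\kappa_\ell$. Since $\kappa_1\in L^{4/3}(\R)$, we have $\norm{\kappa_\ell*\kappa_\ell}\lesssim\ell^{-1/2}$. Distinguishing $\ell\ge\delta$ and $\ell<\delta$, we find
\[
\norm{Hu}\lesssim\epsilon^2\min\{\ell^{3/2}\delta^{1/2},\ell^2g^{1/2}\}\lesssim c_1\delta^{1/2}\ell^{3/2}g^{1/2}.
\]
Next, $P_0u=\theta z$ with the odd function $z=\partial(\lambda-\Delta)^{-1}u$. Therefore
\[
|\ip u{P_0u}|=|\ip u{(\theta-\theta(0))z}|\lesssim c_1g^{1/2}\norm{\hat z'},\qquad
\hat z(\xi)=\frac{i\xi^3\,\delta^{1/2}\,\widehat{\bar K}(\delta\xi)}{|\lambda+\xi^2|^2}.
\]
Because $\widehat{\bar K}$ is a Schwartz function and $|\lambda+\xi^2|\asymp|\lambda|+\xi^2$,
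\[
|\hat z'(\xi)|\lesssim\frac{\delta^{1/2}\xi^2}{(|\lambda|+\xi^2)^2(1+\delta^2\xi^2)}\le\frac{\delta^{1/2}}{(1+\delta^2|\lambda|)(|\lambda|+\xi^2)}.
\]
Thus $\norm{\hat z'}\lesssim\delta^{1/2}\ell^{3/2}g^{1/2}$. Altogether, $|f^+_{0,k}-f^-_{0,k}|\lesssim c_1\delta^{1/2}\ell^{3/2}g$, and
\begin{equation}\label{eq:diag}
\sum_k\int\frac{|f^+_{0,k}-f^-_{0,k}|^2}{g^2}\dd\omega\lesssim c_1^2N\delta\int\ell^3\dd\omega\lesssim c_1^2.
\end{equation}

By \eqref{eq:off}--\eqref{eq:diag} and Step 3, $\mathrm{KL}(\P^+,\P^-)\lesssim c_1^2+\delta^d$. This is at most $1/2$ for small $c_1$ and $\delta_0$. Pinsker's inequality then bounds the total variation distance by $1/2$. The two velocities at $x$ are $2\epsilon$ apart, so the two-point bound \cite[Theorem 2.2(i)]{Ts} gives the claim.
\end{proof}

\subsection{Remaining proofs}
\begin{proof}[Proof of Lemma \ref{lem:designs}]
Put $r_N=N^{-1/d}$. In all cases $n\lesssim N$, so $n\to\infty$ implies $h\gg r_N\gtrsim\delta$.

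Let $z_0=0$ and $z_j=\mathbf e_j/2$. For $\eta\in(0,1/4)$, say that a pair has \emph{type} $(i,j)$ if both its points lie in $B(x+hz_j,\eta h)$ and one of $\pm e_{kl}$ is within $\eta$ of $\mathbf e_i$. The vectors $(1,z_j)\otimes\mathbf e_i$, $1\le i\le d$, $0\le j\le d$, form a basis. So every unit vector has a scalar product bounded away from zero with one of them. For small $\eta=\eta(d)$, this persists for all $U_{kl}$ of the corresponding type. Hence
\begin{equation}\label{eq:types}
\lambda_{\min}(\cI^x_h)\gtrsim\min_{i,j}\sum_{\text{pairs of type }(i,j)}\pi_{kl}.
\end{equation}
For $s$-separated points, comparison with an integral gives $\sum_{l\ne k}\pi_{kl}\lesssim(\delta/s)^{2d}$. If $h\ge s$, it also gives $\sum_k(1+|x_k-x|/h)^{-2d}\lesssim(h/s)^d$.

(a). These bounds with $s\asymp r_N$ show that $\cE\lesssim n$ and $\cE^x_h\lesssim nh^d$. There are $\gtrsim Nh^d$ sensors $x_l$ in $B(x+hz_j,\eta h/2)$. Pair each with a sensor nearest to $x_l+Cr_N\mathbf e_i$. For a large constant $C$, these pairs have type $(i,j)$ and length in $[r_N,2Cr_N]$. Each has weight $\asymp N^2\delta^{2d}$, so \eqref{eq:types} applies.

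(b). Use the first bound with $s=\rho$, and the second one for the points $y$. Each of the $\gtrsim Nh^d$ clusters in $B(x+hz_j,\eta h)$ contains a pair of type $(i,j)$ with weight $(\delta/\rho)^{2d}$.

(c). Since $\int_{|u|\ge4\delta}(\delta/|u|)^{2d}\dd u\lesssim\delta^d$, we have $\E\cE\lesssim n$ and $\E\cE^x_h\lesssim nh^d$. Markov's inequality gives the upper bounds. Let $\xi$ count the pairs of type $(i,j)$ with length in $[4\delta,5\delta]$ before points are discarded. Then $\E\xi\asymp nh^d\to\infty$. Disjoint pairs are independent, so $\Var\xi\lesssim(1+N\delta^d)\E\xi$. The expected number of these pairs that lose a point is $\lesssim N\delta^d\,\E\xi=o(\E\xi)$. With probability tending to one, at least $\E\xi/2$ pairs remain, each of weight at least $5^{-2d}$. Conclude by \eqref{eq:types}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
We apply the construction of Section \ref{sec:est} to increments. With $r_N=N^{-1/d}$, set
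\[
\phi_k=K_{\delta,x_k},\qquad Y_k(t)=r_N^{-2}\big(X_{\delta,k}(t+r_N^2)-X_{\delta,k}(t)\big).
\]
Keep in $\mathcal N$ only the pairs of length $r\in[r_N,2Cr_N]$, with $C$ from the preceding proof. For $h=N^{-1/(2\beta+d)}$, that proof gives $\lambda_{\min}(\cI^x_h)\asymp\tr\cI^x_h\asymp Nh^d(\delta/r_N)^{2d}$. The spectral density of $Y$ is now
\[
f_{kl}(\omega)=\mu(\omega)\,\omega^2(RR^*)_{kl},\qquad\mu(\omega)=\frac{|\e^{i\omega r_N^2}-1|^2}{\omega^2r_N^4}\le\min\Big\{1,\frac4{\omega^2r_N^4}\Big\}.
\]

\emph{Bias.} By Lemma \ref{lem:V}, $i\omega R=(I-L)(I-P)^{-1}$ for $|\omega|\ge\omega_0$, and $[i\omega R]_1\lesssim1$ otherwise. So Step 1 of Proposition \ref{prop:bias} holds with $i\omega R$, $I-L$ and $I-L_0$ in place of $V$, $L$ and $L_0$. The symbol of $2D$ becomes $4\omega^3(b\cdot\xi)(\omega^2+|\xi|^4)^{-2}$. Its inverse Fourier transform at $t>0$ is $(ib\cdot\xi)(2-t|\xi|^2)\e^{-t|\xi|^2}$. The even factor $\mu\le1$ is the Fourier transform of the triangular density on $[-r_N^2,r_N^2]$. Thus Step 2 holds for $3r^2\le t\le4r^2$ with
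\[
\gamma_{kl}(t)=\int_{-1}^1(1-|a|)\ip{\phi_k}{e_{kl}\cdot\nabla(2+t_a\Delta)\e^{t_a\Delta}\phi_l}\dd a,\qquad t_a=t+ar_N^2.
\]
By \eqref{eq:dq},
\[
\partial_1(2+s\Delta)q_s(y)=y_1q_s(y)\Big(\frac{d-2}{4s}-\frac{|y|^2}{8s^2}\Big).
\]
For $|y-\mathbf e_1|\le1/2$ and $2\le s\le5$, this is negative if $d\le2$ and positive if $d=3$. Since $K\ge0$, we get $|\gamma_{kl}|\asymp\delta^dr^{-d-1}$ on $[3r^2,4r^2]$. Use this interval of lags in \eqref{eq:Z}. Then Lemma \ref{lem:gamma}, Proposition \ref{prop:bias} and the first inequality of Proposition \ref{prop:var} remain true.

\emph{Variance.} As $d\le3$, $H^2$ embeds into $L^\infty$. Apply this, after scaling, on disjoint balls of radius $\asymp r_N$ that contain the $B_k$. For $u\in H^2(\Lambda)$ we obtain
\[
\sum_k|\ip{\phi_k}u|^2\lesssim(\delta/r_N)^d\big(\norm u^2+r_N^4\norm u_{H^2(\Lambda)}^2\big).
\]
Take $u=Rz$. Lemma \ref{lem:V} and elliptic regularity give $\norm{Rz}\lesssim|\omega|^{-1}\norm z$ and $\norm{Rz}_{H^2(\Lambda)}\lesssim\norm{Vz}\lesssim\norm z$. By duality,
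\[
\norm{f(\omega)}\lesssim\mu(\omega)\,\omega^2(\delta/r_N)^d(\omega^{-2}+r_N^4)\lesssim(\delta/r_N)^d.
\]
The proof of Theorem \ref{thm:upper} now bounds the mean squared error by a multiple of
\[
h^{2\beta}+\frac{(\delta/r_N)^{2d}}{\lambda_{\min}(\cI^x_h)}\asymp h^{2\beta}+\frac1{Nh^d}\asymp N^{-2\beta/(2\beta+d)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
(i). The upper bound is Remark \ref{rem:rate}. Since $\mathcal N$ is nonempty, $h\ge\delta$, and Theorem \ref{thm:lower} applies with $\cE^x_h\lesssim nh^d=h^{-2\beta}$.

(ii). Take $h=h_0$ in Theorem \ref{thm:lower} and use $\cE^x_h\le\cE$.

(iii). Take $h=\cE^{-1/(2\beta+d)}$. As $\cE\lesssim\delta^{-d}$, we have $\delta\le h\le h_0$ for small $\delta$. Moreover, $\int\cE^x_h\dd x\lesssim\cE h^d=h^{-2\beta}$. By Markov's inequality, $\cE^x_h\lesssim\varepsilon^{-1}h^{-2\beta}$ outside a set of measure $\varepsilon$. Theorem \ref{thm:lower} gives the claim.
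\end{proof}

\end{document}
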